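# Limits of Bias-Only Stability Criteria for Gated Recurrent Networks with Gaussian Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent criterion of Fioratti, Marcaccioli and Casola computes, from the gate biases alone, the gain at which the zero state of a random LSTM or GRU becomes linearly unstable. Here we ask how accurate any such rule can be at finite width $N$, for Gaussian weights, no candidate bias and arbitrary gate biases. We compare the true threshold with the same formula after each of its terms is multiplied by an independent $\chi_1^2$ variable. Their even negative moments agree up to a factor polynomial in $N$ and in the order, uniformly over the neuronal timescales. For large $N$ this determines, up to an absolute constant, the margin that every bias-only rule must leave to keep the probability of overshooting the threshold below $1/N$. Accuracy is controlled by a participation ratio $n\le N$. The criterion is asymptotically exact if $n\to\infty$. If $n$ is bounded, every bias-only rule misses by any prescribed factor with probability bounded away from zero. LSTMs with centered Gaussian gate biases of variance $s_b^2$ pass from the first regime to the second at $s_b^2\sim\frac12\log N$, and we compute the error exponent of the criterion below this point.

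## I. Introduction

Random recurrent networks are often initialized close to the gain at which their quiescent state loses stability. In the model of Sompolinsky, Crisanti and Sommers this gain marks the onset of chaos [1], and reservoirs tend to perform well near it [2]. Gates shift it in a way that depends on their biases [3, 4].

Fioratti, Marcaccioli and Casola [5] condensed this dependence into one formula, using the large-width theory of Ahmadian, Fumarola and Miller [6]. They support the formula numerically and leave the hypotheses of [6] unverified. Its appeal is that it never looks at the weights. However, it is derived from the bulk of the spectrum, while a single eigenvalue is enough to destroy stability.

Rigorous results cover parts of this problem. For matrices with a diagonal deformation and a regular variance profile, the spectrum has been located up to a small additive error [7, 8]. This does not decide stability when some forget gates are closer to one than that error. Without the deformation, the spectral radius is understood for Ginibre matrices [9] and for flat profiles [10], and there are upper bounds for general profiles [11, 12]. The closest of these is Han's Gaussian power bound [12, Theorem 1.7], which we compare with ours in Section IV. For a related ecological model, Gibbs et al. [13] observed numerically that heterogeneous timescales destabilize a stable system only with exponentially small probability.

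Here we treat arbitrary gate biases and Gaussian weights at finite width. We prove lower bounds that apply to every rule based on the biases, and to each bias configuration separately. The upper bounds show that the formula of [5] is asymptotically exact whenever any such rule is. They also show that a simple correction of it leaves the optimal safety margin, up to a constant, at high confidence. All our statements concern linear stability of the origin.

Section II fixes the model, and Section III reduces the threshold to a family of weighted Ginibre matrices. Section IV contains the three main theorems. Section V applies them to the initializations studied in [5], and Section VI discusses what remains open. Two lemmas are proved in the appendices.

## II. The Model

With no input and no candidate bias, the origin is a fixed point of an LSTM or GRU. The Jacobian there is [5]

$$
J(g)=M+g\,LUR,\qquad U=G/\sqrt N,
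$$

where $G$ has independent real standard Gaussian entries and $M,L,R$ are diagonal. With $\sigma$ the sigmoid, the diagonal entries are as follows.

| | $M_j$ | $L_j$ | $R_j$ |
|---|---|---|---|
| LSTM | $\sigma(b_{f,j})$ | $\sigma(b_{i,j})$ | $\sigma(b_{o,j})$ |
| GRU | $1-\sigma(b_{z,j})$ | $\sigma(b_{z,j})$ | $\sigma(b_{r,j})$ |

We assume only that $N\ge3$, $0\le M_j<1$ and $L_j,R_j>0$. The biases are independent of $G$, and probabilities are conditional on them except in Section V.B.

Writing $\rho$ for the spectral radius, the *threshold* of the sampled network is

$$
g_*=\inf\{g\ge0:\rho(J(g))\ge1\}.
$$

It is positive, and it is almost surely finite because $LUR$ is invertible. The criterion of [5] estimates it by

$$
g_c=\Big(\frac1N\sum_j w_j^2\Big)^{-1/2},\qquad w_j=\frac{L_jR_j}{1-M_j}.\tag{1}
$$

A *rule* is any positive number $\tilde g$ computed from the biases without looking at $G$.

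Our results are expressed through the share of each neuron in (1) and the associated participation ratio,

$$
p_j=\frac{w_j^2}{\sum_k w_k^2},\qquad n=\Big(\sum_jp_j^2\Big)^{-1}.
$$

These satisfy $1\le n\le N$ and $1/n\le p_{\max}\le n^{-1/2}$. We will compare the two random variables

$$
Y=\frac{g_c^2}{g_*^2},\qquad Q=\sum_jp_j\xi_j^2,
$$

where the $\xi_j$ are independent standard Gaussians. The criterion predicts $Y=1$. The variable $Q$ is what $Y$ would be if $g_*$ were given by (1) with $w_j$ replaced by $w_j\xi_j$.

Unless stated otherwise, $C$ denotes an absolute constant whose value may change.

## III. Finding the Threshold

For $|z|=1$, let $A(z)$ be the diagonal matrix with entries

$$
a_j(z)=\sqrt{p_j}\,\frac{1-M_j}{z-M_j},
$$

so that $|a_j(z)|\le\sqrt{p_j}$. Set $f_z(u)=\det(I-uA(z)G)$. Factoring out $z-M$ and moving $R$ cyclically gives

$$
\det(z-J(g))=\det(z-M)\,f_z(g/g_c).\tag{2}
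$$

By continuity, $J(g_*)$ has an eigenvalue $z$ on the unit circle, and then $f_z(g_*/g_c)=0$. Conversely, if $\lambda>0$ is an eigenvalue of the real matrix $X=A(1)G$, then $1$ is an eigenvalue of $J(g_c/\lambda)$. For every such $\lambda$ we therefore have

$$
\lambda\le\sqrt Y\le\sup_{|z|=1}\rho(A(z)G),\tag{3}
$$

and the second inequality holds whether or not such a $\lambda$ exists.

We detect real eigenvalues through the signs $S_X(x)=\operatorname{sgn}\det(x-X)$, with $S_X(\infty)=1$. Tribe and Zaboronski use such signs for the real Ginibre ensemble [14]. The next lemma adapts the change of variables of Edelman, Kostlan and Shub [15]. Let $\mathcal G(\Sigma)$ be the law of a square matrix with independent $\mathcal N(0,\Sigma)$ columns, so that $A(1)G\sim\mathcal G(\operatorname{diag}p)$.

**Lemma 1.** *Let $\Sigma$ be positive definite, $X\sim\mathcal G(\Sigma)$, $\eta\sim\mathcal N(0,\Sigma)$ and $y=|\eta|$. Given $\eta$, let $X'\sim\mathcal G(\Sigma')$, where $\Sigma'$ is the compression of $\Sigma$ to $\eta^\perp$. If $H(X)$ is integrable and depends only on the spectrum, then for $0\le x_1<x_2\le\infty$,*

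$$
\mathbb E\big[(S_X(x_2)-S_X(x_1))H(X)\big]
=\mathbb E\big[\mathbf 1_{\{x_1<y<x_2\}}\,H(y\oplus X')\det(I-X'/y)\big].\tag{4}
$$

*Proof.* The spectrum is almost surely simple. Given a real eigenvalue $\lambda$, choose its unit eigenvector $v$ in a fixed half-sphere, and an orthogonal matrix $O_v$ with first column $v$. Then

$$
X=O_v\begin{pmatrix}\lambda&h^{\mathsf T}\\0&X'\end{pmatrix}O_v^{\mathsf T}.
$$

By [15, Section 3], this parametrization has Jacobian $|\det(\lambda-X')|$. It covers each matrix once for each real eigenvalue.

The function $S_X$ jumps by $2\operatorname{sgn}\det(\lambda-X')$ at $\lambda$. So the left side of (4) is the integral over $x_1<\lambda<x_2$ of $2\det(\lambda-X')H(\lambda\oplus X')$ against the density of $X$.

That density is the product of the $\mathcal N(0,\Sigma)$ densities $\varphi_\Sigma$ of the columns of $XO_v$. The first column gives $\varphi_\Sigma(\lambda v)$. After integration over $h$, the others give the density of $\mathcal G(\Sigma')$. In dimension $N$ we have $\det(\lambda-X')=\lambda^{N-1}\det(I-X'/\lambda)$. Finally, $2\varphi_\Sigma(\lambda v)\lambda^{N-1}\,d\lambda\,dv$ is the law of $\eta$, up to sign, in polar coordinates. ∎

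Taking $H=1$ and $x_2=\infty$, and using $\mathbb E[\det(I-X'/y)\mid\eta]=1$, we obtain for $X=A(1)G$

$$
\mathbb E\,S_X(x)=\mathbb P(Q\le x^2),\qquad x>0.\tag{5}
$$

By the reflection principle, (5) also describes the first time at which a matrix Brownian motion becomes singular. That law appears in hypergeometric form in [16], so we do not claim (5) itself as new.

## IV. Theory

Equation (5) concerns only instabilities at $z=1$. Our first theorem shows that including the rest of the unit circle costs only a polynomial factor, however widely the timescales $1/(1-M_j)$ are spread.

**Theorem 1.** *For all $g,r>0$,*

$$
\mathbb P\big(\det(I-J(g))<0\big)=\tfrac12\mathbb P(Q>g_c^2/g^2),
\qquad
\mathbb P(Y>r)\ge\tfrac12\mathbb P(Q>r).\tag{6}
$$

*For every integer $m\ge1$,*

$$
\tfrac12\,\mathbb EQ^m\le\mathbb EY^m\le CN^2m^7\,\mathbb EQ^m.\tag{7}
$$

The upper bound rests on the following estimates, proved in Appendix A. Let $D_m(z)$ be the coefficient of $u^m$ in $f_z(u)$, and let $T_m(z)=\operatorname{tr}(A(z)G)^m$.

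**Lemma 2.** *For $m\ge1$, with suprema over $|z|=1$,*

$$
\begin{aligned}
\mathbb E\sup|D_m(z)|^2&\le Cm^5,\\
\mathbb E\sup|T_m(z)|^2&\le Cm^7\,\mathbb EQ^m,\\
\mathbb E\sup\|(A(z)G)^m\|_F^2&\le CN^2m^7\,\mathbb EQ^m.
\end{aligned}
$$

*Proof of Theorem 1.* The identity in (6) follows from (2) and (5). If $S_X(\sqrt r)=-1$, then $X$ has an eigenvalue larger than $\sqrt r$, so $Y>r$ by (3). This proves the inequality in (6), and integrating it gives the lower bound in (7). The upper bound follows from (3), the inequality $\rho(B)^m\le\|B^m\|_F$, and Lemma 2. ∎

The resulting scale of the error is

$$
\Delta(t)=\sqrt{t/n}+p_{\max}\,t.
$$

**Theorem 2.** *The following hold for every bias configuration.*

*(a) For $t\ge1$, $\ \mathbb P(Y>1+\Delta(t))\ge e^{-Ct}$.*

*(b) For $t\ge\log N$, $\ \mathbb P(Y>1+C\Delta(t))\le e^{-t}$.*

*(c) For $t\ge\log N$ and every rule $\tilde g$, $\ \mathbb P\big(|Y-g_c^2/\tilde g^2|\ge\Delta(t)\big)\ge e^{-Ct}$.*

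*(d) For each $\varepsilon>0$ there is $K$, depending only on $\varepsilon$, such that*

$$
\mathbb P\Big(Y<1-K\sqrt{\log(2n)/n}\Big)\le\varepsilon.
$$

Call a rule *safe at level $t$* if $\mathbb P(g_*<\tilde g)\le e^{-t}$. For $t\ge\log N$, part (b) says that

$$
\tilde g=g_c\,\big(1+C\Delta(t)\big)^{-1/2}\tag{8}
$$

is safe. For $t\ge2C$, part (a) applied at $t/(2C)$ says that every safe rule has $g_c^2/\tilde g^2\ge1+\Delta(t)/(2C)$. Thus only the constant in (8) can be improved.

When $M=0$, Han's bound [12] gives (b) with $\sqrt{p_{\max}t}$ in place of $\sqrt{t/n}$. The two agree for equal shares, where his prefactor is smaller than that of (7). For unequal shares, $\sqrt{p_{\max}}$ can be of order $n^{-1/4}$ instead of $n^{-1/2}$.

Part (d) requires a real eigenvalue of $X$ near or above $1$. We obtain it from the next lemma, proved in Appendix B.

**Lemma 3.** *Suppose $2/n\le\delta\le1/50$, $y_0=\sqrt{1-\delta}$ and $0<x_0\le\sqrt{1-25\delta}$. Then*

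$$
|\mathbb E\,S_X(x_0)S_X(y_0)|\le C\delta^{-6}e^{-n\delta^2/4}.
$$

*Proof of Theorem 2.* From $\mathbb Ee^{\theta Q}=\prod_j(1-2\theta p_j)^{-1/2}$ we get the standard bounds

$$
\frac{\theta^2}{n}\le\log\mathbb Ee^{\theta(Q-1)}\le\frac{2\theta^2}{n},
\qquad 0\le\theta\le\frac1{4p_{\max}}.\tag{9}
$$

We also use $\Delta(\kappa t)\ge\sqrt\kappa\,\Delta(t)$ for $\kappa\ge1$.

(a) Suppose first that $p_{\max}t\le\sqrt{t/n}$, which always holds at $t=1$. Let $\theta=\sqrt{tn}/8$ and $Z=e^{\theta(Q-1)}$. By (9), $\mathbb EZ\ge e^{t/64}$ and $\mathbb EZ^2\le e^{t/8}$. The Paley–Zygmund inequality gives

$$
\mathbb P(Z>e^{t/128})\ge(1-e^{-1/128})^2e^{-t/8}.
$$

On this event, $Q-1>\sqrt{t/n}/16\ge\Delta(t)/32$.

In the remaining case, $p_{\max}t\ge\Delta(t)/2$. The variable $\xi_j^2$ with the largest share exceeds $1+t$ with probability at least $e^{-Ct}$. Independently, the rest of $Q$ exceeds its mean with probability bounded below, by the first case at $t=1$ applied to the normalized remaining shares.

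In both cases, $\mathbb P(Q>1+\Delta(t)/32)\ge e^{-Ct}$. Replace $t$ by $1024t$ and apply (6).

(b) Markov's inequality, (7) and $(Q/r)^m\le e^{m(Q/r-1)}$ give

$$
\mathbb P(Y\ge r)\le CN^2m^7\,\mathbb Ee^{(m/r)(Q-r)}.\tag{10}
$$

For $K\ge4$, take $r=1+K\Delta(t)$, $\theta_0=t/(4\Delta(t))$ and $m=\lfloor r\theta_0\rfloor$. Then $1\le m\le KNt$ and $\theta_0/2\le m/r\le\theta_0\le1/(4p_{\max})$. By (9), the right side of (10) is at most

$$
CK^7N^9t^7e^{-(K-1)t/8}.
$$

Since $t\ge\log N\ge1$, this is below $e^{-t}$ for a large absolute $K$.

(c) With this $K$, the event $Y\le1+K\Delta(t)$ has probability at least $1/2$. By (a) at $(K+2)^2t$, the event $Y>1+(K+2)\Delta(t)$ has probability at least $e^{-Ct}$. Any fixed number is at distance at least $\Delta(t)$ from $Y$ throughout one of these two events.

(d) Fix an integer $m>2/\varepsilon$. For $0\le k<m$ let

$$
\delta_k=4\cdot25^k\sqrt{(\log n)/n},\qquad S_k=S_X\big(\sqrt{1-\delta_k}\big).
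$$

For $n$ large in terms of $m$, Lemma 3 gives $|\mathbb ES_kS_l|\le C/n$ whenever $k\ne l$. If $Y<1-\delta_{m-1}$, then all the $S_k$ equal $1$ by (3). The probability of this is at most

$$
\mathbb E\Big(\frac1m\sum_kS_k\Big)^2\le\frac1m+\frac Cn,
$$

which is below $\varepsilon$ for $n\ge n_0(\varepsilon)$. For $n<n_0(\varepsilon)$, the event in (d) is empty once $K$ is large enough. ∎

We can now characterize when the biases determine the threshold. The width plays no role in the condition.

**Theorem 3.**

*(a) Along any sequence of bias configurations with $n\to\infty$, we have $g_*/g_c\to1$ in probability.*

*(b) For all $n_0,K\ge1$ there is $c>0$ such that, whenever $n\le n_0$, every rule satisfies*

$$
\mathbb P\big(g_*\notin[\tilde g/K,K\tilde g]\big)\ge c.
$$

*Proof.* (a) By Theorem 2(d), it suffices to show that $\mathbb P(g_*\le\gamma g_c)\to0$ for each $\gamma<1$. We compare the characteristic polynomial with an exponential of traces, following the idea of Bordenave, Chafaï and García-Zelada [17].

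Fix $\gamma<\gamma'<1$ and an integer $m$, and set

$$
h_z(u)=\exp\Big(-\sum_{k=1}^m\frac{u^kT_k(z)}k\Big),
$$

$$
Z_m=\sum_{k\ge0}(\gamma')^k\sup_z|D_k(z)|+\sum_{k=1}^m(\gamma')^k\sup_z|T_k(z)|.
$$

Since $\operatorname{Var}Q=2/n$ and each moment of $Q$ is bounded uniformly in $p$, we have $\mathbb EQ^k\to1$ for fixed $k$. Lemma 2 then gives $\limsup\mathbb EZ_m\le C(\gamma')$, independently of $m$.

On the event $Z_m\le K$ we have $|f_z|\le K$ and $e^{-K}\le|h_z|\le e^K$ on the disk $|u|\le\gamma'$. The difference $f_z-h_z$ vanishes to order at least $m+1$ at $0$. The Schwarz lemma gives

$$
|f_z(u)-h_z(u)|\le(\gamma/\gamma')^m(K+e^K),\qquad|u|\le\gamma.
$$

Choose $m=m(K)$ so that this is less than $e^{-K}$. Then no $f_z$ vanishes on $|u|\le\gamma$, so $g_*>\gamma g_c$. Hence $\limsup\mathbb P(g_*\le\gamma g_c)\le C(\gamma')/K$ for every $K$.

(b) If $g_*\le\gamma g_c$, then $\sum_{k\ge1}\gamma^k\sup_z|D_k(z)|\ge1$. By Lemma 2 and Markov's inequality, there is an absolute $\gamma_0>0$ with $\mathbb P(g_*>\gamma_0g_c)\ge1/2$. On the other hand, (6) and $p_{\max}\ge1/n_0$ give

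$$
\mathbb P(g_*<\gamma_0g_c/K^2)\ge\tfrac12\mathbb P(\xi_1^2>n_0K^4/\gamma_0^2)>0.
$$

The interval $[\tilde g/K,K\tilde g]$ cannot meet both ranges of $g_*$. ∎

## V. Application to gated RNNs

### A. Zero bias

Here $w_j=1/2$ for both architectures, so $g_c=2$, $n=N$ and $Q=\chi_N^2/N$. At every width,

$$
\mathbb P(g_*<g)\ge\tfrac12\mathbb P(\chi_N^2>4N/g^2).
$$

For large $N$, the optimal margin at failure probability $1/N$ is of order $\sqrt{(\log N)/N}$. This is the scale familiar from the spectral radius of a Ginibre matrix [9].

### B. Gaussian bias initialization

Let all gate biases be independent $\mathcal N(0,s_b^2)$ variables with $s_b>0$. Probabilities now include the biases.

For the GRU, $w_j=\sigma(b_{r,j})\le1$, and about half of the $w_j$ exceed $1/2$. With high probability $n$ is therefore of order $N$, whatever $s_b$ is, and the criterion is asymptotically exact.

For the LSTM,

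$$
w_j=\sigma(b_{i,j})\,\sigma(b_{o,j})\,(1+e^{b_{f,j}}).
$$

The sum in (1) now behaves like the partition function of Derrida's random energy model [18], and the criterion inherits its freezing transition.

**Corollary 4.** *Consider LSTMs with $s_b=\beta_N\sqrt{(\log N)/2}$.*

*(a) Suppose $\beta_N\to\beta\in[0,1)$, and define*

$$
\alpha(\beta)=\begin{cases}\frac12-\beta^2,&0\le\beta\le\frac12,\\[2pt](1-\beta)^2,&\frac12\le\beta<1.\end{cases}
$$

*For every $\varepsilon>0$, the error $|g_*/g_c-1|$ is at most $N^{-\alpha(\beta)+\varepsilon}$ with probability tending to one. It is at least $N^{-\alpha(\beta)-\varepsilon}$ with probability bounded away from zero.*

*(b) Suppose $\liminf\beta_N>1$. For every $K\ge1$ there is $c>0$ such that, for all large $N$, every rule misses $g_*$ by more than a factor $K$ with probability at least $c$.*

*Proof.* Write $b_{f,j}=s_b\zeta_j$ with $\zeta_j$ standard Gaussian. Always $w_j\le1+e^{s_b\zeta_j}$. Call neuron $j$ *open* if $b_{i,j},b_{o,j}>0$. This event has probability $1/4$, is independent of $\zeta_j$, and implies $w_j\ge e^{s_b\zeta_j}/4$.

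(a) For $0\le x<1$, the number of neurons with $\zeta_j\ge x\sqrt{2\log N}$ is binomial with mean $N^{1-x^2+o(1)}$, so it concentrates around that mean. The same holds for open neurons. For $x>1$ there are no such neurons with high probability. At level $x$ we have $e^{s_b\zeta_j}=N^{\beta_Nx}$. Discretizing $x$ gives, in probability, $\sum_jw_j^k=N^{\psi(k\beta)+o(1)}$ for $k=2,4$, where

$$
\psi(v)=\max_{0\le x\le1}(1-x^2+vx)=\begin{cases}1+v^2/4,&v\le2,\\ v,&v\ge2.\end{cases}
$$

Thus $n=N^{2\psi(2\beta)-\psi(4\beta)+o(1)}=N^{2\alpha(\beta)+o(1)}$. Since $\Delta(\log N)\le2n^{-1/2}\log N$, the upper bound follows from Theorem 2(b) and (d). The lower bound is Theorem 2(a) at $t=1$.

(b) In this part, constants may depend on $\liminf\beta_N$. Define $u$ by $\mathbb P(\zeta_1>u)=1/N$, and let $\varphi$ be the standard Gaussian density. Then $u\sim\sqrt{2\log N}$, $N\varphi(u)\sim u$ and $2s_b\sim\beta_Nu$. The Gaussian tail bound gives

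$$
\mathbb E\sum_je^{2s_b\zeta_j}\mathbf 1_{\{\zeta_j\le u\}}
=Ne^{2s_b^2}\,\mathbb P(\zeta_1\le u-2s_b)
\le e^{2s_bu}\frac{N\varphi(u)}{2s_b-u}\le Ce^{2s_bu}.
$$

Also $N\le e^{2s_bu}$ for large $N$. By Markov's inequality, outside an event of probability $1/10$, at most $20$ neurons have $\zeta_j>u$ and the others contribute at most $Ce^{2s_bu}$ to $\sum_jw_j^2$.

With probability at least $1-e^{-1/4}>1/5$, some open neuron has $\zeta_j>u$, and hence $w_j^2\ge e^{2s_bu}/16$. So with probability at least $1/10$ we have $1/p_{\max}\le20+16C$. On this event $n\le p_{\max}^{-2}$ is bounded, and Theorem 3(b) applies. ∎

A fixed $s_b$ corresponds to $\beta=0$, so the large-width prediction of [5] for the threshold is correct. The corollary shows that the width needed to reach this limit grows like $e^{2s_b^2}$, on a logarithmic scale.

Failure also occurs for a bias law that does not depend on $N$. Take the forget gates $\sigma(b_{f,j})$ independent and uniform on $(0,1)$, and set the other biases to zero. Then $w_j=1/(4v_j)$ with $v_j$ uniform, and

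$$
\mathbb E\sum_jv_j^{-2}\mathbf 1_{\{v_j\ge1/N\}}\le N^2.
$$

The proof of (b), with $v_j<1/N$ in place of $\zeta_j>u$, gives the same conclusion.

### C. Chrono initialization

The chrono scheme [19] sets $b_{i,j}=-b_{f,j}$, so that $w_j=\sigma(b_{o,j})$. As noted in [5], the timescales then cancel from $g_c$. They also cancel from the exponential rate of premature instability.

**Corollary 5.** *Consider a chrono LSTM with zero output bias, or a GRU with zero reset bias. For fixed $0<g<2$ and $r=4/g^2$,*

$$
\mathbb P(g_*\le g)=\exp\Big[-\frac N2(r-1-\log r)+O(\log N)\Big].
$$

*The implied constant depends only on $g$. The timescales may be arbitrary and may depend on $N$.*

*Proof.* Here $Q=\chi_N^2/N$. The lower bound follows from (6), by integrating the $\chi_N^2$ density over $[Nr,Nr+1]$ and using Stirling's formula. For the upper bound, take $m=\lfloor N(r-1)/2\rfloor$ in (10). The expectation there is

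$$
e^{-m}\Big(1-\frac{2m}{rN}\Big)^{-N/2}\le e^{1-N(r-1)/2}\,r^{N/2}.\qquad∎
$$

## VI. Discussion and Limitations

For Gaussian weights, no formula in the biases is asymptotically exact in more cases than (1). At high confidence, none can be safe with a margin much smaller than that of (8). The participation ratio $n$ costs no more to compute than $g_c$, and it indicates how far $g_c$ can be trusted. When $n$ is small, one must either inspect the sampled weights or change the biases, for instance by tying the input gate to the forget gate.

Our results have three limitations. First, they concern linear stability, and chaos can coexist with a stable origin in gated networks [4]. Second, Lemmas 1 and 2 use Gaussianity, and we have not optimized the constants or the prefactor in (7).

Third, when $n\to\infty$, Theorem 2(c) forces an error $\Delta(\log N)$ on an arbitrary rule only with probability $N^{-C}$. An error of order $n^{-1/2}$ with constant probability is proved for the criterion itself. We have not determined how much a recentered formula could reduce the typical error.

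## Appendix A: Moments along the unit circle

We prove Lemma 2, first for a fixed diagonal matrix and then uniformly in $z$. For $a\in\mathbb C^N$, put $A=\operatorname{diag}a$ and $Q_a=\sum_j|a_j|^2\xi_j^2$. Define $D_m(a)$ and $T_m(a)$ from $AG$ as before.

### Coefficients

The principal minors of $G$ are orthogonal in $L^2$, and a minor of order $m$ has second moment $m!$. Hence the $D_m(a)$ are orthogonal, and

$$
\mathbb E|D_m(a)|^2=m!\,e_m(|a_1|^2,\dots,|a_N|^2)\le(\mathbb EQ_a)^m,\tag{A1}
$$

where $e_m$ is the elementary symmetric polynomial.

### Traces

We claim that

$$
\mathbb E|T_m(a)|^2\le2m^2\,\mathbb EQ_a^m.\tag{A2}
$$

The argument uses the connection between real Gaussian matrices and perfect matchings developed in [20]. All mixed moments of $G$ are nonnegative, so we may assume $a_j\ge0$.

For perfect matchings $\pi,\pi'$ of $\{1,\dots,2m\}$, let

$$
W(\pi,\pi')=\sum a_{j_1}\cdots a_{j_{2m}},
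$$

where the sum is over index sequences that are constant on each pair of $\pi$ and on each pair of $\pi'$. Let $\omega=(1\cdots m)(m+1\cdots2m)$. Wick's formula gives both

$$
\mathbb ET_m(a)^2=\sum_\pi W(\pi,\omega\pi)
\qquad\text{and}\qquad
\sum_{\pi'}W(\pi,\pi')=\mathbb EQ_a^m.
$$

Since $W$ has nonnegative entries, its eigenvalues have modulus at most $\mathbb EQ_a^m$.

The matrix $W$ commutes with the action of the symmetric group on perfect matchings, and this representation is multiplicity-free [21]. So $W$ acts as a scalar $W_\mu$ on each irreducible component $\mu$. Writing $\chi_\mu$ for the character,

$$
\sum_\pi W(\pi,\omega\pi)=\sum_\mu W_\mu\chi_\mu(\omega)\le\mathbb EQ_a^m\sum_\mu\chi_\mu(\omega)^2,
$$

because the characters are integers. Extended to all irreducible representations, the last sum equals the order of the centralizer of $\omega$, which is $2m^2$. This proves (A2).

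### Powers

Let $B=(AG)^{m-1}A$, so that $\nabla_GT_m=mB^{\mathsf T}$. For a polynomial $T$ of degree at most $m$, the Hermite expansion gives $\mathbb E\|\nabla T\|^2\le m\,\mathbb E|T|^2$. Thus $\mathbb E\|B\|_F^2\le2m\,\mathbb EQ_a^m$.

The function $\|B\|_F^2$ is homogeneous of degree $2m-2$ in $G$. Integrating in polar coordinates, we find

$$
\mathbb E\|(AG)^m\|_F^2\le\mathbb E\big[\|B\|_F^2\|G\|_F^2\big]=(N^2+2m-2)\,\mathbb E\|B\|_F^2\le2m^2N^2\,\mathbb EQ_a^m.\tag{A3}
$$

### Uniformity in the timescales

Let $F(a)$ be $D_m(a)$, $T_m(a)$ or $(AG)^m$, the last with the Frobenius norm. By (A1)–(A3),

$$
\|F(a)\|_{L^2}\le K\nu(a)^m,\qquad\nu(a)=(\mathbb EQ_a^k)^{1/(2k)},
$$

with $(K,k)$ equal to $(1,1)$, $(\sqrt2\,m,m)$ or $(\sqrt2\,mN,m)$ respectively.

The function $\nu$ is a norm, it increases with each $|a_j|$, and $\nu(a)\le\sqrt{2m}\,|a|$ by Minkowski's inequality. On the polydisk $|a_j|\le\sqrt{p_j}$ it is at most $\nu_0=\nu(a(1))$, and $\nu_0\ge1$. Within distance $(m\sqrt{2m})^{-1}$ of the polydisk, we therefore have $\nu^m\le e\,\nu_0^m$. Cauchy's estimate and convexity give, for $a,a'$ in the polydisk,

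$$
\|F(a)-F(a')\|_{L^2}\le\Lambda|a-a'|,\qquad\Lambda=CKm^{3/2}\nu_0^m.
$$

As $\phi$ runs over $[0,2\pi]$, the point $a_j(e^{i\phi})/\sqrt{p_j}$ goes once around a circle contained in the closed unit disk. Let $\ell_j(\phi)\le2\pi$ be the arc length it has covered. Parametrize the curve $a(e^{i\phi})$ by $s=\sum_jp_j\ell_j(\phi)$, which ranges over an interval of length at most $2\pi$, and write $a^s$ for its points. Every $\ell_j$ is increasing, so

$$
|a^s-a^{s'}|^2\le2\sum_jp_j|\ell_j(\phi)-\ell_j(\phi')|=2|s-s'|.
$$

This bound does not involve $M$ or $N$.

Gaussian hypercontractivity [22] states that $\|F\|_{L^q}\le(q-1)^{m/2}\|F\|_{L^2}$ for $q\ge2$ and polynomials of degree at most $m$. It extends to vector-valued polynomials by Minkowski's inequality. With $q=2+1/m$ the factor is at most $\sqrt e$, so

$$
\|F(a^s)-F(a^{s'})\|_{L^q}\le C\Lambda|s-s'|^{1/2}.
$$

The largest of the $2^l$ increments at dyadic level $l$ thus has $L^q$ norm at most $C\Lambda2^{l/q-l/2}$. Since $1/2-1/q=1/(4m+2)$, summing over $l$ gives

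$$
\Big\|\sup_{|z|=1}|F(a(z))|\Big\|_{L^2}\le K\nu_0^m+Cm\Lambda\le CKm^{5/2}\nu_0^m.
$$

Squaring yields the three bounds of Lemma 2. ∎

## Appendix B: Decorrelation of the signs

We prove Lemma 3. The plan is to expand the determinant in (4) by degree. High degrees will be negligible because $y>y_0$, and low degrees because they are almost orthogonal to the sign at $x_0$.

For a matrix $B$, write $D_k(B)$ for the coefficient of $u^k$ in $\det(I-uB)$. If $B\sim\mathcal G(\Sigma)$, we may diagonalize $\Sigma$ by an orthogonal conjugation. By (A1), the $D_k(B)$ are then orthogonal, with second moments $k!\,e_k(\Sigma)$, where $e_k$ is evaluated at the eigenvalues.

### Choice of the splitting degree

Let $e_k=e_k(p)$, $d_k=k!\,e_k$ and $q_k=d_{k+1}/d_k$. By Newton's inequalities,

$$
1=q_0\ge q_1\ge\dots\ge q_N=0.
$$

Let $e_k^{(j)}$ denote $e_k$ with $p_j$ omitted. Since $e_1=1$, the identity $e_1e_k=(k+1)e_{k+1}+\sum_jp_j^2e_{k-1}^{(j)}$ becomes

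$$
q_{k-1}(1-q_k)=kV_{k-1}\quad(1\le k\le N),\qquad V_k=\sum_jp_j^2\,\frac{e_k^{(j)}}{e_k}.\tag{B1}
$$

We have $V_0=1/n$. Moreover, $V_k$ is nonincreasing, because $e_k/e_k^{(j)}=1+p_je_{k-1}^{(j)}/e_k^{(j)}$ is nondecreasing by Newton's inequalities.

Let $l$ be the first index with $q_l\le1-2\delta$. Equation (B1) at $k=l$ gives

$$
l\ge2\delta(1-2\delta)n\ge n\delta\ge2.
$$

At $k=l-1$ it gives $V_{l-2}\le4\delta/l$. For $l\le k\le3l$, the bound $q_{k-1}\ge1/2$ therefore implies $k\le N$ and $1-q_k\le24\delta<1/2$. By induction, $q_{3l}\ge1-24\delta$, and so $N>3l$. Consequently,

$$
\frac{q_k}{y_0^2}\le e^{-\delta}\quad(k\ge l),\qquad
\frac{x_0^2}{q_k}\le e^{-\delta}\quad(k\le3l).\tag{B2}
$$

### Negative moments

Let $\eta,y,X'$ be as in Lemma 1, so that $y^2$ has the law of $Q$. For $1\le m\le N$,

$$
\mathbb P(y\le s)\le e^{m/2}\prod_j(1+mp_j/s^2)^{-1/2}
\le\frac{e^{m/2}s^m}{\sqrt{m^me_m}}\le\frac{2m\,s^m}{\sqrt{d_m}}.
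$$

Integration by parts gives

$$
\mathbb E[y^{-k};y>s]\le\frac{k}{k-m}\,\frac{2m\,s^{m-k}}{\sqrt{d_m}}\qquad(k>m),\tag{B3}
$$

$$
\mathbb E[y^{-k};y<s]\le\frac{m}{m-k}\,\frac{2m\,s^{m-k}}{\sqrt{d_m}}\qquad(0\le k<m).\tag{B4}
$$

These bounds do not use $\sum_jp_j=1$. They hold for any covariance, with its own coefficients $d_m$.

Let $d_k'$ and $d_k''$ be the coefficients of the covariance after one and two compressions. Cauchy interlacing gives $d_k''\le d_k'\le d_k$. If $p_1=p_{\max}$, it also gives

$$
d_k'\ge k!\,e_k^{(1)}\ge\frac{d_{k+1}}{k+1},\tag{B5}
$$

where we used $e_{k+1}=e_{k+1}^{(1)}+p_1e_k^{(1)}\le e_k^{(1)}$.

### The expansion

Apply (4) on $(y_0,\infty)$ with $H=S_X(x_0)$. Since $y>y_0>x_0$,

$$
\mathbb E\big[(1-S_X(y_0))S_X(x_0)\big]=-\sum_{k=0}^{N-1}\mathbb E[y^{-k}\mu_k;\,y>y_0],\tag{B6}
$$

where $\mu_k=\mathbb E[S_{X'}(x_0)D_k(X')\mid\eta]$.

For $k\ge2l$, Cauchy–Schwarz gives $|\mu_k|\le\sqrt{d_k}$. By (B3) with $m=l$ and (B2), the $k$th term of (B6) has modulus at most

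$$
4l\,y_0^{l-k}\sqrt{d_k/d_l}\le4l\,e^{-\delta(k-l)/2}.
$$

These terms sum to at most $Cl\delta^{-1}e^{-\delta l/2}$.

For $k<2l$ we have $k<N-1$, and hence $\mathbb E[S_{X'}(0)D_k(X')\mid\eta]=0$. Indeed, each principal minor of order $k$ omits a column, and reversing the sign of that column reverses $S_{X'}(0)$.

Now apply (4) to $X'$ on $(0,x_0)$ with $H=D_k$, and call the resulting variables $x$ and $X''$. We have $D_k(x\oplus X'')=D_k(X'')-xD_{k-1}(X'')$, so orthogonality gives

$$
\mu_k=\mathbb E\big[x^{-k}(d_k''-x^2d_{k-1}'');\,x<x_0\;\big|\;\eta\big],
$$

with terms of index $-1$ set to zero. By (B2), the factor in parentheses has modulus at most $\max(d_k,x_0^2d_{k-1})=d_k$. By (B5), $d_{3l}'\ge d_{3l}/(8l)$. Using (B4) for $x$ with $m=3l$, and then (B2), we obtain

$$
|\mu_k|\le Cl^{3/2}\,\frac{d_k\,x_0^{3l-k}}{\sqrt{d_{3l}}}\le Cl^{3/2}\sqrt{d_k}\,e^{-\delta l/2}.
$$

Next, (B4) with $s=1$ and $m=k+1$ gives

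$$
\sqrt{d_k}\,\mathbb Ey^{-k}\le1+\frac{2(k+1)^2}{\sqrt{q_k}}\le Cl^2.
$$

The terms with $k<2l$ therefore sum to at most $Cl^{9/2}e^{-\delta l/2}$.

Altogether, the modulus of (B6) is at most

$$
Cl^5\delta^{-1}e^{-\delta l/2}\le C\delta^{-6}e^{-\delta l/4}\le C\delta^{-6}e^{-n\delta^2/4}.
$$

Finally, $\mathbb Ee^{-\theta(Q-1)}\le e^{\theta^2/n}$ for $\theta\ge0$. With (5), this gives

$$
0\le\mathbb ES_X(x_0)\le\mathbb P(Q\le1-\delta)\le e^{-n\delta^2/4}.
$$

Combining the last two bounds proves Lemma 3. ∎
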